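# Reconstruction from Randomly Placed Insertions of Arbitrary Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sala, Gabrys, Schoeny and Dolecek applied their formula for common supersequences to a probabilistic insertion channel. Up to a polynomial factor, their scheme takes $(1-p)^{-n}$ transmissions, where $n$ is the length and $p$ is the insertion probability. We determine how far this can be improved when the insertion positions are random and the inserted symbols are chosen by an adversary who knows the sequence and the positions.

For a fixed alphabet and fixed $p$, we show that $\Theta\big((1-p)^{-n}(1+p)^{-n/2}\big)$ traces are necessary and sufficient to recover every sequence with probability $2/3$. The lower bound needs only one nonzero inserted symbol per trace. It persists, up to a quasipolynomial factor, for the worst code of any fixed minimum edit distance. Every Varshamov-Tenengolts code also needs exponentially many traces.

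Behind these results is an exact formula. Suppose that several channels insert $t$ symbols each, at pairwise distinct sets of positions. For large even $n$ and $t\ge n^{3/4}$, the largest number of such channels that can fail to determine the input is $\binom{n+t}{t}-\binom{n/2}{t}$.

## I. Introduction

This paper studies the recovery of a sequence from independent copies, called traces, into which extra symbols have been inserted. The positions of the insertions are random, but nothing is assumed about the symbols placed there. We ask the following question. If insertions occur with probability $p$, how many traces are needed to recover a $q$-ary sequence of length $n$?

Our main result is that, for fixed $q$ and $p$ and success probability $2/3$, the answer is within a constant factor of

$$\Lambda(n):=(1-p)^{-n}(1+p)^{-n/2}. \tag{1}$$

A trace with no insertions arrives once in $(1-p)^{-n}$ transmissions. Thus the best decoder gains a factor of order $(1+p)^{n/2}$ over waiting for such a trace, and no more. A guarantee on the minimum edit distance does not change the exponent: for every fixed $\ell$, some $(\ell-1)$-insertion-correcting code needs $\Lambda(n)e^{-O(\ln^3n)}$ traces.

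The expression (1) comes from a combinatorial problem. Send a sequence through several channels, each of which inserts $t$ arbitrary symbols, with no two channels using the same set of positions. For large even $n$ and all $t\ge n^{3/4}$, we show that the multiset of outputs always determines the input if and only if the number of channels exceeds

$$\binom{n+t}{t}-\binom{n/2}{t}. \tag{2}$$

We now place these results in context. Levenshtein [2], [3] found the number of distinct supersequences that determine an uncoded sequence, and Sala, Gabrys, Schoeny and Dolecek [1] extended his formula to insertion/deletion-correcting codes. In Section V-C of [1], they applied the formula to the probabilistic channel studied here. Their analysis uses only the number of insertions in each trace, and not the law of the inserted symbols. For codes of minimum edit distance $2\ell$, it gives $\Theta(n^{-\ell}(1-p)^{-n})$ expected transmissions. We improve this by an exponential factor, and show that no further exponential improvement is possible without an assumption on the inserted symbols or on the code.

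With such an assumption the picture is very different. If the inserted bits are uniformly random, $\exp(O(n^{1/3}))$ traces suffice [4], [5], and this was improved to $\exp(\tilde O(n^{1/5}))$ in [6]. For the deletion channel, quasipolynomially many traces suffice [7], and the polynomial lower bounds of [8], [9] were recently raised to $n^{\Omega(\log\log n)}$ in [10]. Our lower bounds do not apply to those channels. They use inserted symbols that depend on the input and on all the insertion positions in the trace, in the spirit of semi-random models for graph problems [11]. We know of no earlier exponential lower bound in this setting.

The work closest to (2) is that of Junnila, Laihonen and Lehtilä [12], who introduced reconstruction from distinct error patterns. For $t$ deletions and $n\ge 2t+2$, they proved that $\binom nt-\binom{\lceil n/2\rceil-1}{t}+1$ channels suffice, and that this is tight when the multiplicities of the outputs are discarded. Their extremal sequences have a single 1 near the middle, a choice also familiar from trace reconstruction (see [8]). We use the same sequences when $\ell=1$. Our decoder sees multiplicities, however, so common outputs are not enough and we need a nearly perfect matching between error patterns. Insertions are treated in [13], where a pattern records the inserted symbols as well as their positions. That is a different problem, solved there for $t=1$.

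The paper is organized as follows. Section II gives the setup and some basic claims. Section III proves (2) and constructs confusable pairs at every fixed distance. Section IV derives (1), and Section V treats the Varshamov-Tenengolts (VT) codes. We conclude in Section VI. Routine estimates are proved in the appendix.

## II. Preliminaries

### A. Problem Setup

Let $\mathbb F_q=\{0,\dots,q-1\}$ with $q\ge2$, and let $0<p<1$. The channel of [1] acts on $X=x_1\cdots x_n$ as follows. In state $j$, it inserts a symbol and remains in state $j$ with probability $p$. Otherwise it outputs $x_j$ and moves to state $j+1$. It halts after $x_n$.

Different traces have independent insertion positions. The inserted symbols may depend arbitrarily on $X$ and on all these positions.

For a code $\mathcal C\subseteq\mathbb F_q^n$, let $M(\mathcal C,p)$ be the least number of traces from which some decoder recovers every codeword with probability at least $2/3$, however the inserted symbols are chosen. Let $d_e$ be the edit distance with insertions and deletions only, and let $M_q(n,p,\ell)$ be the maximum of $M(\mathcal C,p)$ over codes of minimum edit distance at least $2\ell$. The case $\ell=1$ is the uncoded problem.

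For comparison, we evaluate the scheme of [1]. A trace has $i$ insertions with probability $p_i=\binom{n+i-1}{i}p^i(1-p)^n$. The scheme waits for $T_i$ such traces, where $T_i=1$ for $i<\ell$. For $i\ge\ell$, the threshold $T_i$ is one more than the largest number of common supersequences of length $n+i$. Repeated outputs are ignored, so the expected cost is $E_i=T_i/p_i$.

Two sequences at distance $2\ell$ have a common supersequence of length $n+\ell$, and hence at least $\binom{n+i}{i-\ell}$ of length $n+i$. It follows that $E_i\ge(1-p)^{-n}/\binom{n+\ell}{\ell}$ for every $i$. Since $T_\ell=\binom{2\ell}{\ell}+1$ by [1], we have, for fixed $p$ and $\ell$,

$$\min_iE_i=\Theta\big(n^{-\ell}(1-p)^{-n}\big). \tag{3}$$

In the combinatorial problem, each channel inserts exactly $t$ symbols. They occupy a $t$-subset of the $n+t$ output positions, and different channels use different subsets. We write $K_q(n,t)$ for the largest number of channels with which two distinct inputs can produce the same multiset of outputs.

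### B. Notation

We write $[i,j]=\{i,\dots,j\}$, and $c^k$ for $k$ copies of the symbol $c$. We say that $Z$ *contains* $Y$ if $Y$ is a subsequence of $Z$. We set $\binom kt=0$ if $t<0$ or $t>k$.

A *$t$-pattern* of $X\in\mathbb F_q^n$ is a sequence obtained by inserting $t$ stars into $X$. There are $\binom{n+t}{t}$ of them. A *filling* of a pattern replaces each star by a symbol. Two patterns of equal length are *compatible* if they have a common filling, that is, if they agree wherever neither has a star.

For $X,Y\in\mathbb F_q^n$, let $G_t(X,Y)$ be the bipartite graph that joins compatible $t$-patterns of $X$ and $Y$. Its *deficiency* $\Delta_t(X,Y)$ is $\binom{n+t}{t}$ minus the size of a maximum matching. By the definitions,

$$K_q(n,t)=\binom{n+t}{t}-\min_{X\ne Y}\Delta_t(X,Y). \tag{4}$$

A pattern of $X$ is isolated in $G_t(X,Y)$ exactly when none of its fillings contains $Y$. The number of isolated patterns on either side is a lower bound on $\Delta_t(X,Y)$.

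Patterns also describe the probabilistic channel. If $X\in\mathbb F_q^{n-1}$ and $c\in\mathbb F_q$, a trace of $Xc$ is a filling of a random pattern of $X$, followed by $c$. Each $t$-pattern occurs with probability $p^t(1-p)^n$.

### C. Basic Claims

**Claim 1.** *If $\Delta_t(X,Y)=0$, then $\Delta_{t+1}(X,Y)=0$.*

*Proof.* Take a perfect matching. In each matched pair, insert a star at the same place in both patterns, in all $n+t+1$ ways. The resulting pairs are compatible, and each $(t+1)$-pattern occurs once for each of its stars. These pairs form a regular bipartite multigraph, which has a perfect matching. ∎

The next claim is the usual two-point argument.

**Claim 2.** *Let $X,Y\in\mathbb F_q^{n-1}$ be distinct, and let*

$$\eta=(1-p)^n\sum_{t\ge0}p^t\Delta_t(X,Y).$$

*There is a rule for the inserted symbols, acting on each trace separately, under which the traces of $X0$ and $Y0$ have total variation distance at most $\eta$.*

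*If the traces of two codewords of $\mathcal C$ are within distance $\eta$ under such a rule, then $M(\mathcal C,p)\ge1/(3\eta)$.*

*Proof.* Fix a maximum matching in each $G_t(X,Y)$. Give two matched patterns their common filling, with 0 wherever both have a star. Fill unmatched patterns with zeros. Matched patterns have equal probabilities, and the unmatched patterns on either side have total probability $\eta$. This proves the first statement.

With $M$ traces, the distance is at most $M\eta$. The success probabilities of a decoder on the two codewords therefore sum to at most $1+M\eta$, and this sum must be at least $4/3$. ∎

## III. Maximum Number of Confusable Patterns

We begin with the combinatorial result.

**Theorem 3.** *For all $q\ge2$, $n\ge1$ and $t\ge0$,*

$$K_q(n,t)\le\binom{n+t}{t}-\binom{\lfloor n/2\rfloor}{t}.$$

*There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $t\ge n^{3/4}$,*

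$$K_q(n,t)\ge\binom{n+t}{t}-\binom{\lceil n/2\rceil}{t}.$$

*In particular, $K_q(n,t)$ equals (2) when $n\ge n_0$ is even and $t\ge n^{3/4}$.*

We make two observations. First, the formula does not depend on $q$. Second, it locates a threshold. For large even $n$, using all $\binom{n+t}{t}$ position sets determines every input if and only if $t\le n/2$. Distinct supersequences behave differently, since sufficiently many of them determine the input for every $t$ [2].

The proof has two parts. We first show that every pair of sequences has many isolated patterns. We then exhibit a pair for which a matching can be found that loses no more than the isolated patterns force.

### A. Isolated Patterns

Let $U=u_1\cdots u_r$ and $V=v_1\cdots v_s$ with $s\ge1$. We say that $U$ *evades* $V$ if there is a nondecreasing map $f:[1,r]\to[1,s]$ such that $u_i\ne v_{f(i)}$ for all $i$. The empty sequence evades every nonempty sequence.

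**Lemma 4.** *If $u_1\ne v_1$, then $U$ evades $V$ or $V$ evades $U$.*

*Proof.* Starting at $(1,1)$, we walk through pairs $(i,j)$ with $u_i\ne v_j$. Suppose that $i<r$ and $j<s$. Move to $(i+1,j)$ if $u_{i+1}\ne v_j$. Failing that, move to $(i,j+1)$ if $u_i\ne v_{j+1}$. If neither move is available, then $u_{i+1}=v_j\ne u_i=v_{j+1}$, and we move to $(i+1,j+1)$.

The walk ends with $i=r$ or $j=s$. If $i=r$, it has paired every index of $U$, in order, with an index of $V$, so $U$ evades $V$. The other case is symmetric. ∎

The next proof splits on the first symbol, as in [1] and [3].

**Lemma 5.** *Suppose that $U$ evades $V$, that $|V|=s$, and that $|U|+t\ge s-1$. Then at least $\binom{s-1}{t}$ of the $t$-patterns of $U$ have no filling that contains $V$.*

*Proof.* We use induction on $|U|+t$. If $|U|+t=s-1$, all $\binom{s-1}{t}$ patterns are too short to contain $V$. If $t\ge s$, the bound is zero. We may therefore assume that $|U|+t\ge s$ and that $U$ is nonempty. Write $U=u_1U'$ and $V=v_1V'$.

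Suppose that $u_1\ne v_1$. If $Z$ does not contain $V$, neither does $u_1Z$. Since $U'$ evades $V$, the patterns that begin with $u_1$ already supply $\binom{s-1}{t}$ examples.

Suppose that $u_1=v_1$. Then $f(1)\ge2$, so both $U$ and $U'$ evade $V'$. If $Z$ does not contain $V'$, then $cZ$ does not contain $V$ for any symbol $c$. By induction, we obtain $\binom{s-2}{t}$ patterns that begin with $u_1$ and $\binom{s-2}{t-1}$ that begin with a star. The total is $\binom{s-1}{t}$. ∎

For distinct $X,Y\in\mathbb F_q^n$, let $i$ and $j$ be the first and last positions where they differ, and put

$$k(X,Y)=\max\{n-i,\;j-1\}.$$

The two quantities in the maximum sum to at least $n-1$, so $k(X,Y)\ge\lfloor n/2\rfloor$.

**Proposition 6.** *One of $X$ and $Y$, chosen independently of $t$, has at least $\binom{k(X,Y)}{t}$ isolated patterns in $G_t(X,Y)$ for every $t\ge0$.*

*Proof.* After reversing both sequences if necessary, $k(X,Y)=n-i$. Write $X=PU$ and $Y=PV$ with $|P|=i-1$. By Lemma 4 and symmetry, we may assume that $U$ evades $V$. Lemma 5 gives $\binom{n-i}{t}$ patterns of $U$ with no filling that contains $V$. Prefix each of them by $P$. Since $PZ$ contains $PV$ only if $Z$ contains $V$, the resulting patterns of $X$ are isolated. ∎

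Together with (4), this proves the first part of Theorem 3.

### B. A Nearly Perfect Matching

The second part of Theorem 3 is the case $\ell=1$ of the following result.

**Proposition 7.** *Fix $\ell\ge1$, let $n$ be sufficiently large, and write $n=a+b+2\ell$ with $|a-b|\le1$. The sequences*

$$X=0^a1^\ell0^{b+\ell},\qquad Y=0^{a+\ell}1^\ell0^b \tag{5}$$

*have edit distance $2\ell$. There is an integer $Q=Q(n,\ell)=O(\ln^2n)$ such that, for all $t\ge n^{1-1/(3\ell+1)}$,*

$$\Delta_t(X,Y)\le\sum_{i=0}^{Q}(2n)^i\binom{\lfloor n/2\rfloor}{t-i}. \tag{6}$$

*If $\ell=1$, then $\Delta_t(X,Y)\le\binom{\lceil n/2\rceil}{t}$ in the same range.*

Here is the plan. Patterns of $X$ and $Y$ whose ones are in the same positions are always compatible. This matches most patterns, but it leaves an imbalance, because the ones of $Y$ tend to lie further to the right. The imbalance can be removed by hiding the ones of each pattern under stars of the other. We show, through a Hall-type condition, that this works for all but a small set of exceptional patterns. We then count the exceptions.

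Both bounds in the proposition vanish at $t=n$. By Claim 1, we may assume that $t\le n$. For the rest of this section, $n$ is large and implied constants depend only on $\ell$. Put

$$m=n+t,\qquad B=\binom mt,\qquad h=\sqrt t\,\ln n,$$

$$\kappa=\Big(\frac{t}{10n}\Big)^{\ell},\qquad \xi=e^{-(\ln n)^2/3}.$$

The lower bound on $t$ gives

$$\kappa\sqrt t\ge10^{-\ell}n^{\ell/(6\ell+2)}\ge10^{-\ell}n^{1/8}. \tag{7}$$

In particular, $\xi/\kappa$ is smaller than every fixed negative power of $n$.

For an $\ell$-subset $R\subseteq[1,m]$, let $\mathcal X_R$ and $\mathcal Y_R$ be the classes of patterns of $X$ and $Y$ whose ones occupy $R$. Let $u=\min R-1$ and $v=m-\max R$ be the numbers of positions to the left and right of $R$. Choosing the positions of the zeros gives

$$\mu(R):=|\mathcal X_R|=\binom ua\binom{v}{b+\ell},\qquad \nu(R):=|\mathcal Y_R|=\binom{u}{a+\ell}\binom vb. \tag{8}$$

A pattern *avoids* a set of positions if it has no 0 there. Patterns $\sigma\in\mathcal X_R$ and $\tau\in\mathcal Y_{R'}$ are compatible if and only if $\sigma$ avoids $R'$ and $\tau$ avoids $R$. In particular, every pattern in $\mathcal X_R$ is compatible with every pattern in $\mathcal Y_R$.

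Call $R$ *central* if both $u$ and $v$ are within $h$ of $m/2$. Call $R$, and the patterns in $\mathcal X_R$, *early* if $u<a+\ell$. An early set is not central, and its class $\mathcal Y_R$ is empty.

The following estimates are proved in the appendix.

**Lemma 8.**

1. *On each side, at most $\xi B$ patterns lie in noncentral classes.*
2. *If $R$ is central, then $\mu(R)\le(1+\kappa/4)\nu(R)$. If $R$ is not early, then $\mu(R)\le m^{2\ell}\nu(R)$.*
3. *If $R$ is central and $R'$ is any $\ell$-subset, then at least a fraction $\kappa$ of each of $\mathcal X_R$ and $\mathcal Y_R$ avoids $R'$.*
4. *There is a family $\mathcal T$ of central sets, each satisfying $\kappa\nu(T)/2\ge\xi B$, with the following property. For every $R$, at most $\xi\mu(R)$ patterns in $\mathcal X_R$ avoid no member of $\mathcal T$.*
5. *There are at most $m^{3\ell}\binom{b+t}{t}$ early patterns.*

An early pattern is *exceptional* if it has fewer than $m^{-2\ell}\binom{b+t}{t}$ neighbors in $G_t(X,Y)$. Let $\mathcal E$ be the set of exceptional patterns.

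**Lemma 9.** *Let $\mathcal A$ be a set of patterns of $X$, disjoint from $\mathcal E$, with $|\mathcal A|\le2B/3$. Then its neighborhood $\Gamma$ satisfies $|\Gamma|\ge|\mathcal A|$.*

*Proof.* Let $J$ be the family of sets $R$ for which $\mathcal A$ meets $\mathcal X_R$. Then $\Gamma\supseteq\mathcal Y_R$ for every $R\in J$. Call a central set $R$ *full* if $|\mathcal A\cap\mathcal X_R|>(1-\kappa)\mu(R)$. There are three cases.

*Case 1: some central set $R$ is full.* Let $R'$ be any central set. By part 3 of Lemma 8, some pattern in $\mathcal A\cap\mathcal X_R$ avoids $R'$. Hence $\Gamma$ contains all patterns in $\mathcal Y_{R'}$ that avoid $R$, and there are at least $\kappa\nu(R')$ of these.

Let $\alpha B$ be the sum of $\nu(R')$ over the central sets $R'\in J$. Parts 1 and 2 give

$$|\Gamma|/B\ge\alpha+\kappa(1-\xi-\alpha),\qquad |\mathcal A|/B\le\alpha+\kappa/4+\xi.$$

If $\alpha\ge2/3$, then $|\Gamma|\ge\alpha B\ge|\mathcal A|$. Otherwise, the conclusion follows from $\kappa(1/3-\xi)\ge\kappa/4+\xi$.

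*Case 2: no central set is full, and some pattern in $\mathcal A$ avoids some $T\in\mathcal T$.* For every central $R\in J$, part 2 gives

$$|\Gamma\cap\mathcal Y_R|-|\mathcal A\cap\mathcal X_R|\ge\nu(R)-(1-\kappa)\mu(R)\ge\kappa\nu(R)/2.$$

For central $R\notin J$, the difference on the left is nonnegative.

For $R=T$, the difference is at least $\kappa\nu(T)/2$ whether or not $T\in J$. Indeed, if $T\notin J$, then $\mathcal A\cap\mathcal X_T$ is empty, while the pattern that avoids $T$ has at least $\kappa\nu(T)$ neighbors in $\mathcal Y_T$ by part 3.

The central classes thus have a total surplus of at least $\kappa\nu(T)/2\ge\xi B$. By part 1, this covers the rest of $\mathcal A$.

*Case 3: no pattern in $\mathcal A$ avoids any member of $\mathcal T$.* By part 4, $|\mathcal A\cap\mathcal X_R|\le\xi\mu(R)$ for all $R$. By part 2, the number of patterns in $\mathcal A$ that are not early is at most

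$$\xi m^{2\ell}\sum_{R\in J}\nu(R)\le\xi m^{2\ell}|\Gamma|.$$

If $\mathcal A$ has an early pattern, that pattern is not exceptional, so $|\Gamma|\ge m^{-2\ell}\binom{b+t}{t}$. By part 5, $\mathcal A$ then has at most $\xi m^{3\ell}\binom{b+t}{t}\le\xi m^{5\ell}|\Gamma|$ early patterns. Altogether, $|\mathcal A|\le2\xi m^{5\ell}|\Gamma|\le|\Gamma|$. ∎

It remains to count the exceptions.

**Lemma 10.** *If $\ell=1$, then $|\mathcal E|\le\binom{b+1}{t}$. For every fixed $\ell$, there is $Q=Q(n,\ell)=O(\ln^2n)$ such that $|\mathcal E|\le\sum_{i=0}^Qm^i\binom{b}{t-i}$.*

*Proof.* We first note that, for $i,k\ge0$ with $i+k\le n$,

$$\binom{b+i}{i}\binom{b+k}{k}\ge\Big(\frac54\Big)^{\min\{i,k\}}\binom{b+i+k}{i+k}. \tag{9}$$

To see this, assume that $i\le k$. The left side divided by $\binom{b+i+k}{i+k}$ is

$$\prod_{r=1}^i\Big(1+\frac{bk}{r(b+k+r)}\Big).$$

Each factor is at least $1+b/(b+n)\ge5/4$, because $b\ge n/3$.

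*The case $\ell=1$.* An early pattern begins with $0^a1$. Suppose that it has a star at a position $r\in[a+3,m-b]$. Put $i=r-a-3$ and $k=m-b-r$, so that $i+k=t-1$. The patterns of $Y$ with their 1 at $r$ and a star at $a+1$ are among its neighbors. By $a+1\ge b$ and (9), their number is

$$\binom{a+1+i}{i}\binom{b+k}{k}\ge\binom{b+t-1}{t-1}\ge m^{-1}\binom{b+t}{t}.$$

The pattern is therefore not exceptional. So an exceptional pattern can have stars only at position $a+2$ and in the last $b$ positions, which gives $|\mathcal E|\le\binom{b+1}{t}$.

*General $\ell$.* Let $W=[a+2\ell+1,\,m-b-\ell]$, an interval of $t-\ell$ positions. Suppose that an early pattern in $\mathcal X_R$ has stars on an $\ell$-set $R'\subseteq W$. Put

$$i=\min R'-\min W,\qquad k=\max W-\max R',\qquad s=\max R'-\min R'+1-\ell.$$

Then $i+k=t-2\ell-s$. The patterns in $\mathcal Y_{R'}$ that avoid $R$ are neighbors. Avoiding $R$ forbids at most $\ell$ positions on each side of $R'$, so by (9) their number is at least

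$$\binom{a+\ell+i}{i}\binom{b+k}{k}\ge\Big(\frac54\Big)^{\min\{i,k\}}m^{-s-2\ell}\binom{b+t}{t}.$$

Since $5\ln(5/4)>1$, the pattern is not exceptional if $\min\{i,k\}\ge5s\ln m$.

Split $W$ into two halves. Partition each half into intervals, working inward from the end of $W$. An interval that starts at distance $d$ from that end has length $\lfloor d/(5\ln m)\rfloor+1$, or less if it reaches the middle. There are $O(\ln^2n)$ intervals, and any $\ell$-subset $R'$ of one of them satisfies $\min\{i,k\}\ge d\ge5s\ln m$.

An exceptional pattern therefore has fewer than $\ell$ stars in each interval. Being early, it has at most $3\ell$ stars before $W$. It has at most $\ell$ stars between $W$ and the last $b$ positions. Hence it has at most $Q=O(\ln^2n)$ stars outside the last $b$ positions, and the bound follows. ∎

*Proof of Proposition 7.* A common subsequence of $X$ and $Y$ that includes a 1 has at most $a$ leading zeros, $\ell$ ones and $b$ trailing zeros. The longest common subsequence with no 1 is $0^{n-\ell}$. Thus the longest common subsequences have length $n-\ell$, and $d_e(X,Y)=2\ell$.

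By König's theorem, $B+\Delta_t(X,Y)$ is the maximum of $|\mathcal A|+|\mathcal B|$ over sets of patterns of $X$ and $Y$, respectively, with no edges between them. Take a maximizing pair. Reversal interchanges the roles of $X$ and $Y$ in (5) and swaps $a$ with $b$, so we may assume that $|\mathcal A|\le|\mathcal B|$.

We claim that $|\mathcal A|\le2B/3$. Otherwise, since $|\mathcal E|\le\xi B$, we could apply Lemma 9 to a subset of $\mathcal A\setminus\mathcal E$ of size between $3B/5$ and $2B/3$. This would give $|\mathcal B|\le2B/5<|\mathcal A|$.

Now Lemma 9 applies to $\mathcal A\setminus\mathcal E$ and gives $|\mathcal B|\le B-|\mathcal A\setminus\mathcal E|$. Hence $\Delta_t(X,Y)\le|\mathcal E|$. Both bounds follow from Lemma 10, because $m\le2n$ and $\max\{a,b\}=\lceil n/2\rceil-\ell$. ∎

This also completes the proof of Theorem 3.

## IV. Reconstruction over the Probabilistic Channel

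We can now prove the main result.

**Theorem 11.** *Fix $q\ge2$, $0<p<1$ and $\ell\ge1$.*

1. *For every $n\ge2$ and every code $\mathcal C\subseteq\mathbb F_q^n$,*
$$M(\mathcal C,p)\le\Big\lceil\frac{\ln(6q^2)}{p}\,(1-p)^{-n}(1+p)^{-\lfloor(n-1)/2\rfloor}\Big\rceil.$$
2. *For large $n$, $M_q(n,p,1)\ge\Lambda(n)/6$. Hence $M_q(n,p,1)=\Theta(\Lambda(n))$.*
3. *For large $n$, $M_q(n,p,\ell)\ge\Lambda(n)\,e^{-O(\ln^3n)}$.*

*The lower bounds hold even if the decoder knows the rule that chooses the inserted symbols. This rule acts on each trace separately and inserts at most $\ell$ nonzero symbols in it, with $\ell=1$ in part 2.*

### A. Proof

*The upper bound.* For distinct $X,Y\in\mathbb F_q^{n-1}$, write $X\to Y$ if Proposition 6 selects $X$, making one fixed selection for each pair. Exactly one of $X\to Y$ and $Y\to X$ then holds.

The decoder reads the last input symbol $c$ from the end of any trace and removes it from all traces. It lists the sequences of length $n-1$ that are contained in every shortened trace. If the list has a member $V$ such that $Y\to V$ for every other member $Y$, the decoder outputs $Vc$. At most one member can have this property.

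Suppose that $Xc$ is sent. Then $X$ is on the list, and the decoder succeeds unless the list includes some $Y$ with $X\to Y$. For such a $Y$, the probability that a trace comes from an isolated pattern is at least

$$\sum_t\binom{k(X,Y)}{t}p^t(1-p)^n=(1-p)^n(1+p)^{k(X,Y)}.$$

This event removes $Y$ from the list whatever symbols are inserted, and these events are independent across traces.

Let $k_0=\lfloor(n-1)/2\rfloor$. If $k(X,Y)=k_0+r$, then $Y$ agrees with $X$ outside $[n-1-k_0-r,\,k_0+r+1]$. There are therefore at most $q^{2r+2}$ such sequences $Y$. Put $C=\ln(6q^2)/p$. With the number of traces in part 1, the probability of failure is at most

$$\sum_{r\ge0}q^{2r+2}e^{-C(1+p)^r}\le q^2e^{-C}\sum_{r\ge0}\big(q^2e^{-Cp}\big)^r\le\frac16\cdot\frac65<\frac13.$$

*The lower bounds.* Take $X,Y$ from (5) with length $n-1$. The sequences $X0$ and $Y0$ also have edit distance $2\ell$. The rule in Claim 2 inserts a 1 only where the matched pattern has a 1, so it inserts at most $\ell$ nonzero symbols.

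The terms of $\sum_tp^t\Delta_t(X,Y)$ with $t<(n-1)^{1-1/(3\ell+1)}$ contribute $e^{o(n)}$, by the trivial bound $\Delta_t\le(2n)^t$. Proposition 7 applies to the remaining terms.

For $\ell=1$, these contribute at most

$$\sum_t\binom{\lceil(n-1)/2\rceil}{t}p^t\le(1+p)^{n/2}.$$

Thus, for large $n$, the quantity $\eta$ in Claim 2 satisfies

$$\eta\le2/\Lambda(n). \tag{10}$$

For general $\ell$, (6) shows that the remaining terms contribute at most $(Q+1)(2n)^Q(1+p)^{n/2}$. This gives $\eta\le e^{O(\ln^3n)}/\Lambda(n)$. Parts 2 and 3 follow from Claim 2. ∎

### B. Consequences

Comparing Theorem 11 with (3) shows how much room the scheme of [1] leaves.

**Corollary 12.** *For fixed $q$, $p$ and $\ell$,*

$$\frac{\min_iE_i}{M_q(n,p,\ell)}=(1+p)^{n/2}\,e^{\pm O(\ln^3n)}.$$

The numerical example in [1] takes a binary VT code with $n=500$ and $p=0.3$, for which $E_2\approx1.7\times10^{74}$. Part 1 of Theorem 11 needs about $1.3\times10^{50}$ traces and uses no code.

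The exponential gain depends on allowing some probability of error. Consider a decoder that may keep requesting traces but must never be wrong. Let the code be $\{1^\ell0^{n-\ell},0^n\}$ with $n>\ell$, which is an extremal pair in [1]. Send the first codeword and insert only zeros. Every trace with at least $\ell$ insertions is then also a possible trace of $0^n$. The decoder must wait for a trace with fewer than $\ell$ insertions, which takes $\Omega(n^{1-\ell}(1-p)^{-n})$ transmissions on average.

## V. Reconstruction in Varshamov-Tenengolts Codes

Theorem 11 concerns the worst code of a given distance. As in [1], we may ask whether a standard code escapes the obstruction. For $0\le c\le n$, the binary VT code is

$$\mathcal C_{VT}(n,c)=\Big\{X\in\mathbb F_2^n:\ \sum_{i=1}^n i\,x_i\equiv c\pmod{n+1}\Big\}.$$

None of these codes escapes an exponential lower bound, although we obtain only half of the exponent in (1).

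**Theorem 13.** *Fix $0<p<1$. For all large $n$ and every $c$,*

$$M(\mathcal C_{VT}(n,c),p)\ge\Lambda(n)^{1/2}\,e^{-O(\sqrt n)}.$$

*Proof.* Let $n'=\lfloor n/2-\sqrt n\rfloor$. Let $U$ and $V$ be the two sequences of length $n'$ used to prove (10). Each has a single 1, and the 1 of $V$ is one place further to the right.

For any prefix $P$ of length $n-2n'$, the sequences $PUV$ and $PVU$ have equal checksums. Indeed, one of their ones moves right by one place and another moves left by one place. Since $|P|\ge2\sqrt n$, the subset sums of $[1,|P|]$ include every integer in $[0,n]$. We can therefore choose $P$ so that both sequences lie in $\mathcal C_{VT}(n,c)$.

A trace of either sequence is a concatenation of independent traces of its three blocks. Insert zeros in $P$, and use the rule of Claim 2 in each of the other blocks. By (10), the two trace distributions are within total variation distance $4/\Lambda(n')$. Claim 2 gives

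$$M(\mathcal C_{VT}(n,c),p)\ge\Lambda(n')/12=\Lambda(n)^{1/2}e^{-O(\sqrt n)}.\qquad∎$$

## VI. Conclusion

For a fixed alphabet and a fixed insertion probability, we determined up to a constant factor the number of traces needed when insertions are randomly placed and their symbols are arbitrary. The estimate in [1] can be reduced by a factor of $(1+p)^{n/2}$, up to quasipolynomial terms. For the worst code of any fixed distance, it can be reduced no further. The two directions meet because the isolated patterns of an explicit pair of sequences essentially account for the whole deficiency of their compatibility graph.

Several questions remain. Theorem 3 leaves a gap for odd $n$, and its lower bound does not cover $t<n^{3/4}$. We have not determined the exponent for the VT codes, or for codes whose distance grows with $n$. Finally, our rule for the inserted symbols looks at all the insertion positions in a trace. It would be interesting to know how many traces are needed if each symbol must be chosen without knowledge of later insertions.

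## VII. Appendix

### Proof of Lemma 8

Throughout, $a$ and $b$ equal $n/2+O(1)$, and $t/m\le1/2$.

*Part 1.* We use Hoeffding's inequality for sampling without replacement [14]. If $S$ is a uniform $t$-subset of $[1,m]$ and $W$ is a fixed set, then $|S\cap W|$ exceeds its mean by $d$ or more with probability at most $e^{-2d^2/t}$. The same bound holds below the mean.

Consider a uniform pattern of $X$. If $u>m/2+h$, the first $\lceil m/2+h\rceil$ positions include at most $a$ non-stars, and hence at least $t/2+h-O(1)$ stars. The mean number of stars there is at most $t/2+h/2+O(1)$.

If $u<m/2-h$, the first $\lceil m/2-h\rceil$ positions include at most $t/2-h+O(1)$ stars. The mean is at least $t/2-h/2$.

Each of these events has probability at most $\exp(-(1/2-o(1))\ln^2n)$. The same argument applies to $v$ and to patterns of $Y$. A union bound gives the claim.

*Part 2.* If $\mu(R)>0$ and $R$ is not early, (8) gives

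$$\frac{\nu(R)}{\mu(R)}=\prod_{i=1}^{\ell}\frac{u-a-i+1}{a+i}\cdot\frac{b+i}{v-b-i+1}.$$

Each of the $2\ell$ fractions is at least $1/m$. If $R$ is central, then $u-a$ and $v-b$ are both $t/2+O(h)$. The product is then $1+O(h/t)$, and $h/t=o(\kappa)$ by (7).

*Part 3.* Call the first $u$ positions and the last $v$ positions the two *zones* of $R$. A pattern in $\mathcal X_R$ or $\mathcal Y_R$ has no zeros outside the zones. In a uniform member of either class, the stars in the two zones form independent uniform subsets of prescribed sizes.

Suppose that a zone has at least $t/3$ stars. Conditionally on the contents of at most $2\sqrt t$ other positions, a given position of that zone is a star with probability at least

$$\frac{t/3-2\sqrt t}{m}\ge\frac{t}{10n}. \tag{11}$$

When $R$ is central, both zones have $t/2-O(h)\ge t/3$ stars. Applying (11) to the elements of $R'$ that lie in the zones proves the claim.

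*Part 4.* Let $\mathcal T$ consist of $\lfloor\sqrt t/\ell\rfloor$ disjoint intervals of length $\ell$, all within distance $\sqrt t$ of $m/2$. These sets are central.

Take any $R$ with $\mu(R)>0$. If a zone of $R$ meets a member of $\mathcal T$, its length is at least $m/2-\sqrt t$, so it has at least $t/3$ stars. Expose the members of $\mathcal T$ one at a time. By (11), a uniform pattern in $\mathcal X_R$ avoids each with conditional probability at least $\kappa$. By (7), the probability that it avoids none is at most

$$(1-\kappa)^{|\mathcal T|}\le e^{-\Omega(n^{1/8})}\le\xi.$$

It remains to bound $\nu(T)$ for $T\in\mathcal T$. The expression for $\nu$ in (8) is nondecreasing in $u$ and $v$, so its maximum is attained at an interval. This maximum is at least $B/m^\ell$.

For the interval with $u=a+\ell+j$, where $0\le j\le t$, the value of $\nu$ is

$$g(j)=\binom{a+\ell+j}{j}\binom{b+t-j}{t-j}.$$

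For $j<t$,

$$\frac{g(j+1)}{g(j)}=1+\frac{(a+\ell)(t-j)-(j+1)b}{(j+1)(b+t-j)}.$$

The numerator of the last fraction decreases linearly in $j$ and vanishes at $t/2+O(1)$, so $g$ has its maximum there. For $|j-t/2|\le\sqrt t+O(1)$, the fraction is $O(t^{-1/2})$. Hence $g(j)=\Omega(\max g)$ throughout this range, which includes all members of $\mathcal T$. It follows that

$$\kappa\nu(T)/2=\Omega(\kappa B/m^\ell)\ge\xi B.$$

*Part 5.* There are at most $m^\ell$ early sets. For each one with a nonempty class, $a\le u<a+\ell$ and $v\le b+\ell+t$. Therefore

$$\mu(R)\le m^\ell\binom{b+\ell+t}{t}\le m^{2\ell}\binom{b+t}{t}.$$

Summing over the early sets completes the proof. ∎

## References

[1] F. Sala, R. Gabrys, C. Schoeny, and L. Dolecek, "Exact reconstruction from insertions in synchronization codes," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, 2017; arXiv:1604.03000.

[2] V. I. Levenshtein, "Efficient reconstruction of sequences," *IEEE Trans. Inf. Theory*, vol. 47, no. 1, pp. 2–22, 2001.

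[3] V. I. Levenshtein, "Efficient reconstruction of sequences from their subsequences or supersequences," *J. Combin. Theory Ser. A*, vol. 93, no. 2, pp. 310–332, 2001.

[4] A. De, R. O'Donnell, and R. A. Servedio, "Optimal mean-based algorithms for trace reconstruction," in *Proc. STOC*, 2017.

[5] F. Nazarov and Y. Peres, "Trace reconstruction with $\exp(O(n^{1/3}))$ samples," in *Proc. STOC*, 2017; arXiv:1612.03599.

[6] I. Rubinstein, "Average-case to (shifted) worst-case reduction for the trace reconstruction problem," arXiv:2207.11489, 2022.

[7] A. Burudgunte, P. Valiant, and H. Wang, "Quasipolynomial trace reconstruction," arXiv:2607.04073, 2026.

[8] N. Holden and R. Lyons, "Lower bounds for trace reconstruction," arXiv:1808.02336, 2018.

[9] Z. Chase, "New lower bounds for trace reconstruction," arXiv:1905.03031, 2019.

[10] OpenAI, "Quantitative lower bounds for trace reconstruction," preprint, github.com/openai/math, September 2026.

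[11] A. Blum and J. Spencer, "Coloring random and semi-random $k$-colorable graphs," *J. Algorithms*, vol. 19, no. 2, pp. 204–234, 1995.

[12] V. Junnila, T. Laihonen, and T. Lehtilä, "On unique error patterns in the Levenshtein's sequence reconstruction model," arXiv:2406.14125, 2024.

[13] V. Junnila, T. Laihonen, T. Lehtilä, and P. Padavu Devaraj, "Unique insertion error patterns in Levenshtein's reconstruction problem," arXiv:2607.06181, 2026.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
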